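\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}

\title{The size of the free lunch in internal pilot studies with normal data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Brannath, zur Verth, Dreher and Scharpenberg use a monotone conditional error function to obtain an ``almost free lunch'' over separate pilot and confirmatory studies. They pay with a binding futility rule and compare the power at selected effects. We determine how far this can be improved by two-stage designs for normal data with known variance. For every bounded sample size rule that is non-increasing in the pilot estimate, we construct a monotone design without futility boundary that always has a smaller second stage and has higher overall power at every positive effect. It applies soft thresholding to the pilot $Z$-score. We then find the fraction of the pilot sample size that can be saved for all such rules with a given range. If the confirmatory trial is large relative to the pilot and $\tau=z_{1-\alpha}(\sqrt{n_{\max}}-\sqrt{n_{\min}})/(2\sqrt{n_1})$ is held fixed, this fraction tends to $\E(|Z|-\tau)_+^2$, with $Z$ standard normal. Finally, we consider the conditional power rule with a truncated interim estimate as $N=n_{\max}/n_1\to\infty$. Among designs that never lose power and never enlarge the second stage, the best expected saving at zero effect is $n_1\exp\{-(1+o(1))z_{1-\alpha}^2N/8\}$ with a monotone conditional error function. Without monotonicity it is of order $n_1\sqrt N\log N$.
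\end{abstract}

\section{Introduction}

A pilot study is often run because too little is known about the treatment effect to fix the size of a confirmatory trial. If the two studies are kept separate, the pilot patients do not enter the final test. With an internal pilot \cite{WB} they do, and the conditional error function (CEF) principle \cite{PH} protects the type I error rate when the sample size depends on the unblinded estimate. One would expect the confirmatory part to shrink by roughly the size of the pilot without any loss of power.

Brannath, zur Verth, Dreher and Scharpenberg \cite{BVDS} derive optimal monotone CEFs, extending \cite{BB}, and apply them to this situation in their Section~6.2. Their adaptive design never needs more patients than the separate studies, and it has higher power at the two positive effects examined. They speak of an almost free lunch because it requires a binding futility boundary. Adaptive and separate designs are also compared in \cite{KB}, in the setting of fast-track registration. We ask whether the lunch can be entirely free, and how large it can be.

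The closest quantitative work that we know is by Hampson and Jennison \cite{HJ}. For seamless trials with treatment selection and fixed stage sizes, they optimize the final test through a Bayes decision problem and numerically express the value of the first stage in second stage patients. It is also known that tests which are not based on the sufficient statistic can be improved \cite{TM,JT}. Our lower bounds use the Bayes (or Lagrange) argument familiar from \cite{HJ,JT}, and one of them uses the monotonising idea of \cite{BVDS}. What we add are matching upper and lower bounds for the saving when the sample size depends on the data, may not be exceeded for any pilot outcome, and power has to be retained at all effects simultaneously.

Section~\ref{sec:setup} fixes the model, which is that of normal data with known variance. Section~\ref{sec:lunch} constructs a free lunch for every bounded non-increasing sample size rule. Section~\ref{sec:limit} shows that the construction is optimal in the worst case over rules, in the limit of a large confirmatory trial. Section~\ref{sec:mono} returns to the rule used in \cite{BVDS} and shows that, for small pilots, monotonicity of the CEF costs almost the entire saving. A discussion follows, and all proofs are collected in the appendix.

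\section{Separate and adaptive designs}\label{sec:setup}

We test $H_0:\delta\le0$ at level $0<\alpha<1/2$ and put $\kappa=z_{1-\alpha}=\Phi^{-1}(1-\alpha)$. The pilot has sample size $n_1$ and information $I_1$. Its $Z$-score is $Z=\Phi^{-1}(1-p_1)\sim N(\theta,1)$, where $\theta=\delta\sqrt{I_1}$. As in \cite{BVDS}, sample sizes are treated as continuous. We describe a second stage sample size $n_2(z)$ by the \emph{rule} $\sqrt{n_2(z)/n_1}$.

A \emph{design} $(A,\sigma)$ consists of a CEF $0\le A(z)\le1$ and a rule $\sigma(z)\ge0$. Given $Z$, the second stage $Z$-score is $Y\sim N\{\theta\sigma(Z),1\}$, and $H_0$ is rejected if $1-\Phi(Y)\le A(Z)$. The power is
\[
\beta_{A,\sigma}(\theta)=\E_\theta\,\Phi\big[\Phi^{-1}\{A(Z)\}+\theta\sigma(Z)\big].
\]
Early stopping corresponds to $\sigma=0$, in which case $Y$ is an auxiliary random number. The design has \emph{level} $\alpha$ if $\beta_{A,\sigma}(\theta)\le\alpha$ for all $\theta\le0$. We call it \emph{monotone} if $A$ is non-decreasing in $z$, that is, non-increasing in $p_1$. A monotone design with $\E_0A(Z)=\alpha$ has level $\alpha$, because $\beta_{A,\sigma}(\theta)\le\E_\theta A(Z)\le\E_0A(Z)$ for $\theta\le0$. By the Neyman--Pearson lemma, applied conditionally on $Z$, no other second stage test has more power than the $Z$-test. Our lower bounds therefore cover arbitrary final tests.

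The separate design S with rule $s>0$ has $A\equiv\alpha$ and power
\[
\beta_S(\theta)=\E_\theta\,\Phi\{\theta s(Z)-\kappa\}.
\]
We assume that $s$ is non-increasing with values in $[a,b]$, where $a=\sqrt{n_{\min}/n_1}$ and $b=\sqrt{n_{\max}/n_1}$.

\begin{definition}
A level $\alpha$ design $(A,\sigma)$ is a \emph{free lunch} for $s$ if $\sigma(z)\le s(z)$ for all $z$ and $\beta_{A,\sigma}(\theta)\ge\beta_S(\theta)$ for all $\theta>0$. Its saving, in units of $n_1$, is $s(z)^2-\sigma(z)^2$.
\end{definition}

The definition refers to overall power. If we also insisted on the conditional power of S for every $z$, then $\sigma\le s$ would force $A\ge\alpha$, and hence $A=\alpha$ and $\sigma=s$ almost everywhere. This explains the futility boundary in \cite{BVDS}.

\section{A free lunch by soft thresholding}\label{sec:lunch}

For $\tau\ge0$ let $\eta(z)=\operatorname{sign}(z)(|z|-\tau)_+$ and
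\[
r(\tau)=\E_0\,\eta(Z)^2=2\{(1+\tau^2)\Phi(-\tau)-\tau\varphi(\tau)\}.
\]
These are the soft threshold function and its risk at zero, well known from estimation theory \cite{DJ}. For $b\ge1$ define the CEF
\begin{equation}\label{eq:cef}
A_{\tau,b}(z)=\Phi\{g(z)-\kappa\},\qquad
g(z)=\begin{cases}\eta(z)/b&\text{for } z\le0,\\ \eps\,\eta(z)&\text{for } z>0,\end{cases}
\end{equation}
where $\eps\in\,]0,1/b]$ is determined by $\E_0A_{\tau,b}(Z)=\alpha$ (Lemma~\ref{lem:eps}). This CEF is continuous, monotone and strictly between $0$ and $1$. It leaves the confirmatory level at $\alpha$ unless $|Z|>\tau$.

\begin{thm}\label{thm:lunch}
There is a constant $c_\alpha\in\,]0,1]$, depending only on $\alpha$, with the following property. Let $0\le a\le b$, $b\ge1$, $\tau=\kappa(b-a)/2$ and $\gamma=c_\alpha r(\tau)/b$. For every non-increasing rule $s$ with values in $[a,b]$, the monotone design with CEF $A_{\tau,b}$ and rule $\sigma=(s-\gamma)_+$ has level $\alpha$ and strictly higher power than S at every $\theta>0$.
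\end{thm}

The theorem covers the example of \cite{BVDS}, with $a=0$. In contrast to the design given there, ours has no futility boundary and also reduces the maximum sample size. The CEF depends on the rule only through its range. We have not optimized $c_\alpha$, and the value in the proof is very small. Lemma~\ref{lem:crit} gives a less conservative criterion for $\gamma$, which also involves only the range.

\section{The largest guaranteed saving}\label{sec:limit}

\subsection{A rule for which the pilot data are almost useless}

The pooled score of both studies is $Z+s(Z)Y$. On the rejection boundary $Y=\kappa$ of S it equals $Z+\kappa s(Z)$. With a decreasing rule these two terms can cancel. The separate test then agrees with the pooled score test, although it appears to ignore the pilot. For $\tau=\kappa(b-a)/2$, the rule
\begin{equation}\label{eq:worst}
s^*(z)=\frac{a+b}2-\frac{z-\eta(z)}{\kappa}
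\end{equation}
has values in $[a,b]$ and produces this cancellation on $[-\tau,\tau]$.

\begin{thm}\label{thm:bound}
Let $0<a\le b$ and $\tau=\kappa(b-a)/2$. Every free lunch for $s^*$, monotone or not, satisfies
\[
\E_0\{s^*(Z)^2-\sigma(Z)^2\}\le\Big\{16+\frac{\varphi(0)}{e_\alpha}\,\frac ba\Big\}\,r(\tau),
\]
where $e_\alpha=\varphi(\kappa+\tfrac14)-(\kappa+\tfrac14)\Phi(-\kappa-\tfrac14)>0$.
\end{thm}

As an example, take $\alpha=0.025$, $n_1=20$, $n_{\min}=100$ and $n_{\max}=800$ per group. Rule \eqref{eq:worst} asks for about $459$, $366$ and $284$ patients at $z=-1$, $0$ and $1$. Here $\tau>4$, so $r(\tau)\le4\varphi(4)/4^3<8.4\cdot10^{-6}$, and the factor in braces is below $260$. Hence no free lunch saves more than $0.05$ patients per group on average at $\delta=0$, whatever stopping boundaries and final test it uses.

\subsection{The exact limit}

One may object that power at very small effects is irrelevant. We therefore also consider protecting only the effects $\theta\ge\mu/a$, for a given $\mu\ge0$. These are the effects at which a confirmatory trial of size $n_{\min}$ has power at least $\Phi(\mu-\kappa)$.

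\begin{definition}
Let $1\le a\le b$ and $\mu\ge0$. The \emph{guaranteed saving} $\lambda_\mu(a,b)$ is the supremum of all $\lambda\ge0$ with the following property. For every non-increasing rule $s$ with values in $[a,b]$ there is a level $\alpha$ design with $\sigma(z)^2\le s(z)^2-\lambda$ for all $z$ and $\beta_{A,\sigma}(\theta)\ge\beta_S(\theta)$ for all positive $\theta\ge\mu/a$.
\end{definition}

Thus $\lambda=1$ means that every pilot patient replaces a confirmatory patient.

\begin{thm}\label{thm:limit}
\begin{enumerate}
\item[(a)] There is a constant $C_\alpha$ such that, for all $1\le a\le b$ and $\tau=\kappa(b-a)/2$,
\[
c_\alpha\,\frac ab\,r(\tau)\le\lambda_0(a,b)\le C_\alpha\,\frac ba\,r(\tau).
\]
\item[(b)] For fixed $w\ge0$ and $\mu\ge0$,
\[
\lim_{a\to\infty}\lambda_\mu(a,a+w)=r(\tau_\mu),\qquad\text{where }\tau_\mu=(\kappa-\mu)_+\,w/2 .
\]
\end{enumerate}
The lower bound in (a) and, for large $a$, every value below the limit in (b) are achieved by a CEF of the form \eqref{eq:cef} that does not depend on the rule.
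\end{thm}

Table~\ref{tab:r} shows how quickly the guaranteed saving decreases with the range of the rule. For $w>0$, the limit equals one if and only if $\mu\ge\kappa$. In the limit, the whole pilot can thus be credited exactly when we give up the effects at which the smallest confirmatory trial has power below one half.

\begin{table}[ht]
\centering
\begin{tabular}{c|cccccc}
$\tau$&0&0.5&1&1.5&2&3\\\hline
$r(\tau)$&1&0.419&0.151&0.046&0.012&0.0004
\end{tabular}
\caption{Limiting guaranteed saving as a fraction of the pilot sample size.}
\label{tab:r}
\end{table}

\section{The cost of monotonicity for the conditional power rule}\label{sec:mono}

In Theorem~\ref{thm:limit}(b) nothing is lost by requiring a monotone CEF. For a particular rule the situation can be very different. In \cite{BVDS}, the confirmatory study is sized for power $cp$ at the truncated estimate $\max(\hat\delta,\delta_0)$. In our notation this is
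\begin{equation}\label{eq:cp}
s(z)=\frac{K}{\max(z,z_0)},\qquad K=\kappa+\Phi^{-1}(cp),\quad z_0=\delta_0\sqrt{I_1}.
\end{equation}
Put $b=K/z_0$ and $N=b^2=n_{\max}/n_1$. Let $G_{\rm all}$ be the supremum of the expected saving $\E_0\{s(Z)^2-\sigma(Z)^2\}$ over all free lunches for \eqref{eq:cp}, and let $G_{\rm mon}$ be the supremum over the monotone ones.

\begin{thm}\label{thm:mono}
Fix $\alpha<cp<1$ and let $N\to\infty$.
\begin{enumerate}
\item[(a)] $G_{\rm mon}=\exp\{-(1+o(1))\,\kappa^2N/8\}$.
\item[(b)] $G_{\rm all}/(\sqrt N\log N)$ stays between two positive constants.
\item[(c)] Suppose that $cp<1-\alpha$. There is a $J>0$, depending only on $\alpha$ and $cp$, such that every monotone level $\alpha$ design with $\sigma\le s$ and no less power than S at the single effect $\delta_0$ has $\E_0\{s(Z)^2-\sigma(Z)^2\}\le\exp\{-(J+o(1))N\}$.
\end{enumerate}
\end{thm}

By (a), Theorem~\ref{thm:lunch} attains the best possible exponent among monotone designs for this rule. By (b), a non-monotone design can save many times the size of the pilot. The design behind (b) has level $\alpha$ on the whole null hypothesis $\delta\le0$. Unlike for a monotone design, our proof of this uses the sample size rule and the equality of the effects in both stages.

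The design of \cite{BVDS}, with futility boundary $\alpha_0=0.9$, has expected saving at least $0.1N$. By (c), it must lose power at the clinically relevant effect $\delta_0$ once the pilot is small enough. This does not contradict the numbers reported there, which concern $N=792/104$.

\section{Summary and discussion}

For bounded non-increasing sample size rules, an internal pilot always permits a free lunch in terms of overall power, and no futility boundary is needed for it. The saving can, however, be far smaller than the pilot. A decreasing rule already lets the pilot data act on the pooled score that is needed for rejection, so little may be left to gain by including them in the test. Where our bounds are small, substantial savings with two stages require a loss of power at some effects or a larger second stage for some pilot outcomes.

Our bounds concern two-stage designs and do not cover further interim analyses. The exact constant in Theorem~\ref{thm:limit}(b) and the rates in Theorem~\ref{thm:mono} are asymptotic, and we have not studied their accuracy at moderate sample sizes. The best saving for a given rule at finite sample size remains open, as does the case of unknown variance.

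\begin{thebibliography}{9}
\bibitem{WB} J.~Wittes and E.~Brittain. The role of internal pilot studies in increasing the efficiency of clinical trials. \emph{Statistics in Medicine}, 9:65--72, 1990.
\bibitem{PH} M.~A. Proschan and S.~A. Hunsberger. Designed extension of studies based on conditional power. \emph{Biometrics}, 51:1315--1324, 1995.
\bibitem{BVDS} W.~Brannath, J.~zur Verth, M.~Dreher and M.~Scharpenberg. Optimal monotone conditional error functions. arXiv:2402.00814.
\bibitem{BB} W.~Brannath and P.~Bauer. Optimal conditional error functions for the control of conditional power. \emph{Biometrics}, 60:715--723, 2004.
\bibitem{KB} L.~Kluge and W.~Brannath. Adaptive designs in fast-track registration processes for digital health applications. arXiv:2507.04092, 2025.
\bibitem{HJ} L.~V. Hampson and C.~Jennison. Optimizing the data combination rule for seamless phase II/III clinical trials. \emph{Statistics in Medicine}, 34:39--58, 2015.
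\bibitem{TM} A.~A. Tsiatis and C.~Mehta. On the inefficiency of the adaptive design for monitoring clinical trials. \emph{Biometrika}, 90:367--378, 2003.
\bibitem{JT} C.~Jennison and B.~W. Turnbull. Adaptive and nonadaptive group sequential tests. \emph{Biometrika}, 93:1--21, 2006.
\bibitem{DJ} D.~L. Donoho and I.~M. Johnstone. Ideal spatial adaptation by wavelet shrinkage. \emph{Biometrika}, 81:425--455, 1994.
\end{thebibliography}

\section*{Appendix}
\renewcommand{\thesection}{\Alph{section}}
\setcounter{section}{1}
\setcounter{thm}{0}

We omit the argument $Z$ inside expectations and write $\E[X;R]$ for the integral of $X$ over the event $R$. Integrals $\int_x^y$ are oriented. Under $\P_0$, the scores $Z$ and $Y$ are independent and standard normal.

\begin{lem}\label{lem:eps}
Let $U=(Z-\tau)_+$ and $b\ge1$. Then $\E_0[U^j;U\le1]\ge\E_0U^j/6$ for $j=1,2$. The constant $\eps$ in \eqref{eq:cef} exists, is unique and satisfies $\varphi(\kappa+1)/\{6\varphi(0)\}\le b\eps\le1$. For fixed $\tau$, $b\eps\to1$ as $b\to\infty$.
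\end{lem}

\begin{proof}
On $]0,\infty[$, the density of $U$ is proportional to $\varphi(u)e^{-\tau u}$. Hence $\E_0[U^j;U\le1]/\E_0U^j$ is smallest at $\tau=0$, where it equals $\P(\chi^2_{j+1}\le1)>1/6$. The level condition reads
\[
\E_0\int_0^{\eps U}\varphi(\kappa-v)\,dv=\E_0\int_0^{U/b}\varphi(\kappa+v)\,dv .
\]
The left side increases continuously and strictly from $0$, and at $\eps=1/b$ it is at least the right side. It is at most $\varphi(0)\eps\E_0U$, while the right side is at least $\varphi(\kappa+1)\E_0[U;U\le1]/b$. This gives the bounds. After multiplication by $b$, the two sides are $b\eps\varphi(\kappa)\E_0U+o(1)$ and $\varphi(\kappa)\E_0U+o(1)$, which gives the limit.
\end{proof}

The next lemma removes the rule from the power comparison. Let $0\le a\le b$, $b\ge1$, $\tau\ge0$ and $\gamma,\theta>0$. Put
\[
a'=(a-\gamma)_+,\quad \chi=\gamma/\eps,\quad
\Gamma=\exp\Big\{\frac{\kappa^2}2\,\frac{b-a'}{b+a'}\Big\},\quad
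V=\kappa-Y,\quad X=\eta(Z)-bV,
\]
and define the events
\[
R_1=\{\theta\gamma\le V<g(Z)\},\quad R_2=\{g(Z)\le V<0\},\quad R_3=\{g(Z)_+\le V<\theta\gamma\}.
\]

\begin{lem}\label{lem:crit}
Suppose that $(b-a)(\kappa-\theta a')\le2\tau$ and that
\[
F:=\E_0[e^{\theta X};R_1]-\E_0[e^{\theta X};R_2]-\Gamma\,\E_0[e^{\theta(\eta-a'V)};R_3]>0 .
\]
Then, for every non-increasing $s$ with values in $[a,b]$, the design $(A_{\tau,b},(s-\gamma)_+)$ has strictly higher power than S at $\theta$.
\end{lem}

\begin{proof}
Let $\sigma=(s-\gamma)_+$. Up to a null set, the design rejects when $V<g(Z)$. Since $s\le\sigma+\gamma$, we have $\beta_S(\theta)\le\P_\theta(V<\theta\gamma)$, where $\P_\theta$ refers to the rule $\sigma$. The gain in power is therefore at least $\P_\theta(R_1)-\P_\theta(R_2)-\P_\theta(R_3)$. The likelihood ratio is
\[
\frac{d\P_\theta}{d\P_0}=H(Z)\,e^{\theta(\eta-\sigma V)},\qquad
H(z)=\exp\big[\theta\{z-\eta(z)+\kappa\sigma(z)\}-\theta^2\{1+\sigma(z)^2\}/2\big].
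\]
Let $z'\le z$ and write $\sigma'=\sigma(z')$, $\sigma=\sigma(z)$. Then $a'\le\sigma\le\sigma'\le b$ and $\sigma'-\sigma\le b-a$. The contribution of the rule to $\log H(z')-\log H(z)$ is
\[
\theta(\sigma'-\sigma)\{\kappa-\theta(\sigma'+\sigma)/2\}.
\]
Maximizing over $\theta$ shows that this is at most $\log\Gamma$. By the first assumption it is also at most $2\theta\tau$. The function $z-\eta(z)$ is non-decreasing and equals $\pm\tau$ for $\pm z\ge\tau$. It follows that
\[
H(z')\le\Gamma H(z)\ \text{ for } z'\le z,\qquad H(z')\le H(z)\ \text{ for } z'\le-\tau,\ z\ge\tau .
\]
Let $L=\inf\{H(z):z>\tau+\theta\chi\}>0$. On $R_1$ we have $Z>\tau+\theta\chi$ and $V>0$, so the likelihood ratio is at least $Le^{\theta X}$. On $R_2$ we have $Z<-\tau$ and $V<0$, so it is at most $Le^{\theta X}$. On $R_3$ we have $Z\le\tau+\theta\chi$ and $V\ge0$, so it is at most $\Gamma Le^{\theta(\eta-a'V)}$. The gain in power is thus at least $LF$.
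\end{proof}

The level condition gives $\P_0(R_1)-\P_0(R_2)-\P_0(R_3)=-\P_0(0\le V<\theta\gamma)$. Moreover, $R_3\subseteq\{0\le V<\theta\gamma\}$ and $\eta\le\theta\chi$ on $R_3$. Hence
\begin{equation}\label{eq:F}
F\ge\E_0[e^{\theta X}-1;R_1]+\E_0[1-e^{\theta X};R_2]-\Gamma e^{\theta^2\chi}\,\P_0(0\le V<\theta\gamma).
\end{equation}
Both integrands are non-negative, because $X\ge0$ on $R_1$ and $X\le0$ on $R_2$.

\begin{proof}[Proof of Theorem~\ref{thm:lunch}]
The design is monotone and therefore has level $\alpha$. Since a smaller $\gamma$ only increases the power, Lemma~\ref{lem:eps} shows that it suffices to treat $\gamma=\eps\chi$ with $\chi=e^{-\kappa^2}r(\tau)/180$. The first assumption of Lemma~\ref{lem:crit} holds for all $\theta>0$, so we have to show $F>0$. From $r(\tau)\le e^{-\tau^2/2}$ we get $\chi(1+\tau)^2\le1/11$.

We restrict the first expectation in \eqref{eq:F} to the points
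\[
z=\tau+3\theta\chi+u,\qquad v=\theta\gamma+t,\qquad 0<u\le1,\quad 0\le t<\eps u,
\]
which belong to $R_1$. As $b\le1/\eps$, we have $X\ge2\theta\chi+u-t/\eps$ there, and so $e^{\theta X}-1\ge e^{2\theta^2\chi}\,\theta(u-t/\eps)$. Since $t\le1$ and $\gamma\le\chi$, the density satisfies
\[
\varphi(z)\varphi(\kappa-v)\ge\varphi(\tau+u)\varphi(\kappa)\exp\{-3\theta\chi(1+\tau)-\tfrac{11}2\theta^2\chi^2-1\}
\ge\varphi(\tau+u)\varphi(\kappa)e^{-\theta^2\chi-2}.
\]
The last step uses $\chi(1+\tau)^2\le1/11$ and $3\theta(1+\tau)\le\theta^2/2+\tfrac92(1+\tau)^2$. Integrating over $t$ and $u$ and applying Lemma~\ref{lem:eps} with $\E_0U^2=r(\tau)/2$, we obtain
\[
\E_0[e^{\theta X}-1;R_1]\ge\theta e^{\theta^2\chi-2}\varphi(\kappa)\,\eps\,r(\tau)/24 .
\]
The term subtracted in \eqref{eq:F} is at most $e^{\kappa^2/2+\theta^2\chi}\varphi(0)\theta\gamma=\theta e^{\theta^2\chi}\varphi(\kappa)\eps r(\tau)/180$. Since $24e^2<180$, we conclude that $F>0$.
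\end{proof}

All bounds on the possible saving follow from one inequality.

\begin{lem}\label{lem:np}
Let $\theta>0$, $s>0$, $0\le\sigma\le s$, $0\le u\le1$, $\omega\in\mathbb R$ and $\xi=\kappa s-\theta s^2/2-\omega$. Then
\begin{align*}
&e^{-\theta\omega}\big[\Phi\{\Phi^{-1}(u)+\theta\sigma\}-\Phi(\theta s-\kappa)\big]\\
&\qquad\le u-\alpha-\theta\int_\sigma^s\varphi\Big(\frac\omega x+\frac{\theta x}2\Big)dx+\int_0^{\xi/s}\{e^{\theta(\xi-sv)}-1\}\varphi(\kappa-v)\,dv .
\end{align*}
\end{lem}

\begin{proof}
Put $f_x(y)=e^{\theta(xy-\theta x^2/2-\omega)}-1$ and $\Psi(x)=\E_0f_x(Y)_+$, which is continuous for $x\ge0$. For $x>0$, the function $f_x$ changes sign at $y_x=\omega/x+\theta x/2$. Thus $\Psi(x)=e^{-\theta\omega}\Phi(\theta x-y_x)-\Phi(-y_x)$. Since $e^{-\theta\omega}\varphi(\theta x-y_x)=\varphi(y_x)$, differentiation gives $\Psi'(x)=\theta\varphi(y_x)$. Now
\[
e^{-\theta\omega}\Phi\{\Phi^{-1}(u)+\theta\sigma\}-u=\E_0[f_\sigma(Y);Y>-\Phi^{-1}(u)]\le\Psi(\sigma)
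\]
and
\[
e^{-\theta\omega}\Phi(\theta s-\kappa)-\alpha=\Psi(s)-\int_{y_s}^\kappa f_s(y)\varphi(y)\,dy .
\]
Subtract the second relation from the first, substitute $y=\kappa-v$, and note that $y_s=\kappa-\xi/s$.
\end{proof}

Consider a level $\alpha$ design with $\sigma\le s$ and $\beta_{A,\sigma}(\theta)\ge\beta_S(\theta)$. Apply the lemma with $u=A(z)$ and $\omega=h-z$ for a constant $h$. Then $e^{-\theta\omega}$ is proportional to $l(z)=e^{\theta z-\theta^2/2}$, so the left side has non-negative expectation under $\P_0$. As $\E_0A\le\alpha$, we get
\begin{equation}\label{eq:key}
\E_0\int_\sigma^s\varphi\Big(\frac{h-Z}x+\frac{\theta x}2\Big)dx\le\E_0\int_0^{\xi/s}\frac{e^{\theta(\xi-sv)}-1}{\theta}\,\varphi(\kappa-v)\,dv,
\end{equation}
where $\xi=Z+\kappa s-\theta s^2/2-h$.

\begin{proof}[Proof of Theorem~\ref{thm:bound}]
Take $s=s^*$ and $h=\kappa(a+b)/2$, so that $h-Z=\kappa s-\eta$ and $\xi=\eta-\theta s^2/2$. Letting $\theta\downarrow0$ in \eqref{eq:key}, dominated convergence yields
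\[
\E_0\int_\sigma^s\varphi\Big(\frac{\kappa s-\eta}x\Big)dx\le\E_0\int_0^{\eta/s}(\eta-sv)\varphi(\kappa-v)\,dv\le\frac{\varphi(0)r(\tau)}{2a}.
\]
The integrand on the left is non-decreasing in $x$, so its mean over $[\sigma,s]$ is at least its mean over $[0,s]$. If $|\eta|\le s/4$, the latter is at least $\int_0^1\varphi\{(\kappa+\frac14)/t\}\,dt=e_\alpha$. Together with $s^2-\sigma^2\le2b(s-\sigma)$, this gives
\[
\E_0[s^2-\sigma^2;|\eta|\le s/4]\le\frac{\varphi(0)}{e_\alpha}\,\frac ba\,r(\tau).
\]
On the remaining event we have $s^2-\sigma^2\le16\eta^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:limit}]
For $\gamma\le1\le a$ we have $s^2-(s-\gamma)^2\ge(2a-1)\gamma\ge a\gamma$. Hence (a) follows from Theorems~\ref{thm:lunch} and~\ref{thm:bound}. In (b), let $b=a+w$.

\emph{Upper bound.} Put $\tau=\tau_\mu$, $\bar s=(a+b)/2$, $\theta=\mu/a+1/a^2$ and $h=\kappa\bar s-\theta\bar s^2/2$. Take $s(z)=\bar s-\{z-\eta(z)\}/(\kappa-\mu)$ if $\mu<\kappa$, and $s\equiv\bar s$ otherwise. In both cases $s$ is non-increasing with values in $[a,b]$, and
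\[
\xi=z+(s-\bar s)\{\kappa-\theta(s+\bar s)/2\}=\eta(z)+O(1/a)
\]
uniformly in $z$. Suppose that a fixed saving $\lambda$ can be achieved along a sequence $a\to\infty$. Then \eqref{eq:key} holds with $\sigma$ replaced by $\sqrt{s^2-\lambda}$. Multiply it by $2a/\varphi(\kappa)$. The right side tends to $\E_0\eta^2$ by dominated convergence. On the left, $2a(s-\sqrt{s^2-\lambda})\to\lambda$, and for each $z$ the argument of $\varphi$ tends to $\kappa$ uniformly over the range of integration. Fatou's lemma gives $\lambda\le r(\tau_\mu)$.

\emph{Lower bound.} Since $r$ is continuous, it suffices to achieve each $\lambda$ with $0<\lambda<r(\tau)$ for some $\tau>\tau_\mu$. We use $A_{\tau,b}$ and $\gamma=\lambda/(2a-1)$, so that the saving is at least $\lambda$. For large $a$, the first assumption of Lemma~\ref{lem:crit} holds for all $\theta\ge\mu/a$. By Lemma~\ref{lem:eps}, as $a\to\infty$,
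\[
b\eps\to1,\qquad\Gamma\to1,\qquad a'/b\to1,\qquad b\gamma\to\lambda/2,\qquad\chi\to\lambda/2 .
\]
We claim that, for large $a$, $F>0$ for all $\theta>0$. Otherwise $F\le0$ along a sequence with $a\to\infty$ and $\theta\to\theta_*\in[0,\infty]$. We distinguish three cases, and substitute $t=bv$ in the first two.

If $\theta_*=0$, then \eqref{eq:F} and dominated convergence give
\[
\liminf\frac{bF}{\theta\varphi(\kappa)}\ge\E_0\int_0^\eta(\eta-t)\,dt-\frac\lambda2=\frac{r(\tau)-\lambda}2>0 .
\]

If $0<\theta_*<\infty$, then the definition of $F$ and dominated convergence give
\[
\frac{bF}{\varphi(\kappa)}\to\E_0\int_{\theta_*\lambda/2}^{\eta}e^{\theta_*(\eta-t)}\,dt=\frac{e^{-\theta_*^2\lambda/2}\,\E_0e^{\theta_*\eta}-1}{\theta_*}.
\]
To see that this is positive, write $r=r(\tau)$ and $f(x)=\cosh(\theta_*\sqrt x)$, which is convex. The difference $\eta(z)^2-rz^2$ is non-positive for $|z|\le z_*=\tau/(1-\sqrt r)$ and non-negative otherwise. Hence
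\[
f(\eta^2)-f(rZ^2)\ge f'(rZ^2)(\eta^2-rZ^2)\ge f'(rz_*^2)(\eta^2-rZ^2),
\]
and the right side has mean zero. By symmetry, $\E_0e^{\theta_*\eta}=\E_0f(\eta^2)\ge e^{\theta_*^2r/2}>e^{\theta_*^2\lambda/2}$.

If $\theta_*=\infty$, then $R_1$ eventually contains the rectangle $\theta\le z\le\theta+1$, $\theta\gamma\le v\le\theta\gamma+1/b$. On this rectangle, $\theta X\ge(1-\lambda/2+o(1))\theta^2$ and the density is $\exp\{-(1/2+o(1))\theta^2\}$. The second term of $F$ is at most $\P_0(R_2)\le1/b$. On $R_3$ we have $\eta-a'V\le(1/\eps-a')\theta\gamma=o(\theta)$, and $\P_0(R_3)\le\theta\gamma$. Therefore
\[
bF\ge\exp\{(1-\lambda+o(1))\theta^2/2\}-\exp\{o(\theta^2)\}\to\infty,
\]
because $\lambda<1$. Each case contradicts $F\le0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mono}]
Here $c$ and $C$ denote positive constants that do not depend on $b$, $\theta$ or the design, and $b$ is large.

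\emph{A bound at one effect.} Fix $0<\mu\le2\kappa$, on which the constants may depend, and let $\theta=\mu/b$. Consider a level $\alpha$ design with $\sigma\le s$ and $\beta_{A,\sigma}(\theta)\ge\beta_S(\theta)$. We apply Lemma~\ref{lem:np} with $\omega=\kappa s-\theta s^2/2\in[0,\kappa s]$, so that $\xi=0$. For $s/2\le x\le s$ we have $0\le\omega/x+\theta x/2\le3\kappa$. The first integral in the lemma is thus at least $\varphi(3\kappa)(s-\sigma)/2$. Put
\[
\Lambda(z)=l(z)\,e^{\theta\omega(z)},\qquad\text{so that}\quad l\le\Lambda\le e^{\kappa^2/2}\,l .
\]
Multiplying the inequality of the lemma by $\Lambda$ and taking expectations gives $c\theta\,\E_0[l\,(s-\sigma)]\le\E_0[\Lambda(A-\alpha)]$. Since $l(z)\ge c$ for $z\ge-\kappa b$, we obtain
\begin{equation}\label{eq:master}
\E_0[s^2-\sigma^2]\le Cb^2\,\E_0[\Lambda(A-\alpha)]+b^2\Phi(-\kappa b).
\end{equation}

\emph{Parts (a) and (c).} Let $\mu<2\kappa$ and $\Lambda_0=e^{\kappa\mu-\mu^2/2}>1$. For $z\le z_0$, the function $\Lambda=\Lambda_0l$ is increasing. For $z>z_0$,
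\[
(\log\Lambda)'=\theta\{1-(\kappa-\theta s)s^2/K\}.
\]
As $(\kappa-\theta s)s^2$ is unimodal in $s>0$, the function $\Lambda$ decreases on at most one interval and increases elsewhere. It tends to $0$ at $-\infty$ and to $\infty$ at $\infty$. As $b\to\infty$, we have $\Lambda(z)\to\Lambda_0$ for $z\le0$ and $\Lambda(z)\to1$ for $z>0$.

For $q$ in a compact subinterval of $]1,\Lambda_0[$ and large $b$, the equation $\Lambda=q$ therefore has exactly three roots $x_-<0<x_0<1<x_+$. Let $B=\{x_-<Z<x_+\}$. The quantity $\E_0[\Lambda-q;B]$ is continuous in $q$. By dominated convergence it tends to $q_0-q$, where $q_0=(1+\Lambda_0)/2$. Hence we can choose $q=q(b)\to q_0$ such that $\E_0[\Lambda-q;B]=0$. This is the monotonising step of \cite{BVDS}, applied to $\Lambda$.

If $A$ is monotone, then $(\Lambda-q)\{A-A(x_0)\}\le0$ on $B$, and so $\E_0[(\Lambda-q)(A-\alpha);B]\le0$. Using $\E_0A\le\alpha$, we find
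\[
\E_0[\Lambda(A-\alpha)]\le\E_0[(\Lambda-q)(A-\alpha)]\le e^{\kappa^2/2}\,\P_\theta(B^c)+q\,\P_0(B^c).
\]
We have $\Lambda=\Lambda_0l$ for $z\le0$, and $\Lambda=(1+o(1))\,l$ uniformly for $z\ge1$. Therefore $\theta|x_-|\to\log(\Lambda_0/q_0)$ and $\theta x_+\to\log q_0$. Since $q_0\ge\sqrt{\Lambda_0}$, the first limit is the smaller one, and
\[
J(\mu):=\frac{\{\log(\Lambda_0/q_0)\}^2}{2\mu^2}\in\;]0,\kappa^2/8].
\]
The normal tail bound and \eqref{eq:master} now give $\E_0[s^2-\sigma^2]\le\exp\{-(J(\mu)+o(1))b^2\}$, uniformly over the monotone designs considered.

The effect $\delta_0$ corresponds to $\theta=z_0$, that is, to $\mu=K$. If $cp<1-\alpha$, then $K<2\kappa$, which proves (c). Since $J(\mu)\to\kappa^2/8$ as $\mu\downarrow0$, the upper bound in (a) also follows. Conversely, Theorem~\ref{thm:lunch} with $a=0$ saves at least $b\gamma$ when $Z\le0$. Thus $G_{\rm mon}\ge c_\alpha r(\kappa b/2)/2$. As $\log r(\tau)\sim-\tau^2/2$, this completes (a).

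\emph{Upper bound in (b).} Take $\mu=2\kappa$. Then $\omega=0$ for $z\le z_0$, and $0\le e^{\theta\omega}-1\le C\theta/z$ for $z>z_0$. Hence
\[
\E_0[\Lambda(A-\alpha)]\le\E_0|\Lambda-1|\le\E_0|l-1|+C\theta\,\E_\theta[1/Z;Z>z_0]\le C(\log b)/b,
\]
and \eqref{eq:master} gives $G_{\rm all}\le Cb\log b$.

\emph{Lower bound in (b).} We modify S separately on $z>1$, on $0<z\le1$ and on $z\le0$. The resulting changes in power, $D_1$, $D_2$ and $D_3$, add up. From now on, $\theta>0$ is arbitrary.

\emph{Step 1.} On $z>1$ we keep the rule $s=K/z$. We add $R_+=\{Z>x,\,Y\le\kappa\}$ to the rejection region and remove $R_-=\{1<Z\le2,\ \kappa<Y\le\kappa+\nu\}$. Here $x\ge3+K(\kappa+2)$ is fixed and so large that $\P_0(R_+)=\P_0(R_-)$ for some $0<\nu\le1$. On $R_-$ we have $K/2\le s\le K$, so the likelihood ratio $\exp\{\theta(Z+sY)-\theta^2(1+s^2)/2\}$ is at most
\[
L=\exp\big[\theta\{2+K(\kappa+1)\}-\theta^2(1+K^2/4)/2\big].
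\]
On $R_+$ we have $s\le K/2$, and $\E_0[Z+sY\mid R_+]\ge x-K$ because $\E_0[Y\mid Y\le\kappa]\ge-1$. By Jensen's inequality, the conditional mean of the likelihood ratio on $R_+$ is at least $e^\theta L$. Thus $D_1\ge(1-e^{-\theta})\P_\theta(R_+)$. The probability $\P_\theta(R_+)$ does not depend on $b$, is positive and continuous for $\theta\ge0$, and tends to $1-cp$ as $\theta\to\infty$. Consequently $D_1\ge c_1\min(\theta,1)$ for some $c_1>0$.

\emph{Step 2.} Choose $m$ with $\P_0(0<Z\le m)=\P_0(m<Z\le1)$. We keep the rule and set $A=\alpha+\rho$ on $]0,m]$ and $A=\alpha-\rho$ on $]m,1]$. The constant $\rho>0$ is so small that $\Phi^{-1}(1-\alpha\pm\rho)\in[\kappa/2,2\kappa]$. The constants below do not depend on $\rho$. By the mean value theorem,
\[
D_2=\E_0[(A-\alpha)(M-1);0<Z\le1],\qquad M=\exp(\theta z-\theta^2/2+yt-t^2/2),
\]
where $t=\theta s(z)\le\theta K/z$ and $y=y(z,\theta)\in[\kappa/2,2\kappa]$. Since $M\le C$, we always have $D_2\ge-C\rho$.

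Now let $\theta\le1$. On $]m,1]$ we have $M-1\le C\theta$. The set $0<z\le2K\theta/\kappa$ has probability at most $C\theta$, and $M-1\ge-1$ there. For larger $z$ we have $t\le\kappa/2$, and so $M-1\ge\log M\ge\kappa t/4-\theta$. Since $t=\theta K/z$ for $z>z_0=K/b$, integration over $z$ gives
\[
D_2\ge\rho\theta\Big\{2c_2\log\frac1{\max(\theta,1/b)}-C\Big\}
\]
for some $c_2>0$. For sufficiently small $\rho$, it follows that $D_1+D_2\ge c_1\min(\theta,1)/2$ for all $\theta>0$, and that $D_1+D_2\ge c_2\rho\,\theta\log b$ for $\theta\le b^{-1/2}$.

\emph{Step 3.} On $z\le0$ we keep $A=\alpha$ and reduce the rule from $b$ to $b-\gamma$, where $\gamma=c_2\rho\log b\le b/2$. Then
\[
-D_3\le\Phi(\theta b-\kappa)-\Phi\{\theta(b-\gamma)-\kappa\}.
\]
This is always at most $\theta\gamma$. For $\theta>b^{-1/2}$ it is also at most $\Phi(\kappa-\sqrt b/2)=o(b^{-1/2})$. Hence, for large $b$, $D_1+D_2+D_3\ge0$ for all $\theta>0$. The expected saving is at least $b\gamma/2$, which is of order $b\log b$.

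It remains to check the level. By construction $\E_0A=\alpha$. For $\theta<0$ and $b-\gamma\ge1$,
\[
\beta_{A,\sigma}(\theta)-\alpha\le\tfrac12\{\Phi(\theta-\kappa)-\alpha\}+\E_0[(A-\alpha)(l-1);0<Z\le1]+\E_0[(A-\alpha)\,l;Z>1].
\]
The first term is at most $-c\min(|\theta|,1)$, and the second is at most $C\rho\min(|\theta|,1)$. The third is non-positive, because $l$ is decreasing, while on $z>1$ the function $A-\alpha$ has mean zero and changes sign once, from negative to positive. For a sufficiently small fixed $\rho$, the design therefore has level $\alpha$.
\end{proof}

\end{document}
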